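# A Short Convergence Proof for a Nonmonotonic Trust Region Algorithm with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mo, Yan and Liu showed that their nonmonotonic trust region algorithm with line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded, the model matrices are bounded, the gradient is Lipschitz continuous and the memory length is at least one. We give a short, self-contained proof under the same hypotheses. The upper limit of the reference values cannot exceed that of the function values, so the theorem follows by taking upper limits in a single decrease inequality. We also shorten the proof of their Q-quadratic rate. That result assumes exact Hessians that are Lipschitz continuous on the level set, convergence to a stationary point with positive definite Hessian, and use of the Newton step whenever it is admissible.

**Key words:** unconstrained optimization, nonmonotonic trust region, line search, adaptive reference value, global convergence, Q-quadratic convergence

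## 1 Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

with $f:R^n\to R$ continuously differentiable. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A trust region method draws its trial step from the subproblem

$$\min\ m_k(s)=f_k+g_k^Ts+\tfrac12 s^TB_ks\qquad \text{s.t. } \|s\|\le\Delta_k, \tag{1.2}$$

where $B_k$ is symmetric and the norm is Euclidean.

Nocedal and Yuan [1] proposed a line search for the iterations at which the trial step fails. Grippo et al. [2] allowed function values to rise, by testing each new point against the largest of several recent values, and Deng et al. [3] carried this idea over to trust regions. Dai and Zhang [4] replaced that maximum by an adaptive reference value $f_k^r$.

Mo, Yan and Liu [5] combined these techniques, using the following rule. Fix positive integers $\mu,\upsilon,\omega$ and a number $\gamma_1\ge1$, and put

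$$f_k^{\max}=\max\{f_j:\max(0,k-\omega)\le j\le k\},\qquad f_k^{\min}=\min\{f_j:0\le j\le k\}.$$

Call an index $k\ge1$ a *record* if $f_k<f_{k-1}^{\min}$. Let $f_k^c$ be the largest function value from the latest record (from index $0$ if there is none) up to and including $k$. Two counters $l_k$ and $p$, specified in Section 2, select one of three formulae:

$$\text{if } l_k=\mu,\qquad f_k^r=\begin{cases}f_k^c,&\text{if }\dfrac{f_k^{\max}-f_k^{\min}}{f_k^c-f_k^{\min}}>\gamma_1,\\[2mm] f_k^{\max},&\text{otherwise;}\end{cases} \tag{1.3}$$

$$\text{if } l_k\ne\mu,\ p>\upsilon,\qquad f_k^r=\begin{cases}f_k^{\max},&\text{if } f_{k-1}^r>f_k^{\max}>f_k,\\ f_{k-1}^r,&\text{otherwise;}\end{cases} \tag{1.4}$$

$$\text{if } l_k\ne\mu,\ p\le\upsilon,\qquad f_k^r=f_{k-1}^r. \tag{1.5}$$

The main theorem of [5] states that $\liminf\|g_k\|=0$ under Assumptions 3.1–3.3 below. Its proof distinguishes whether (1.3) is used finitely or infinitely often. In each alternative it finds a monotone auxiliary sequence, extracts a subsequence, and then splits again by the type of step. This makes four cases.

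The simplest earlier treatment of such reference values known to us is that of Hager and Zhang [6], for gradient projection. They assume that $f_k\le f_k^r\le\max\{f_{k-1}^r,f_k^{\max}\}$, and that $f_k^r\le f_k^{\max}$ infinitely often. They list the indices where the latter inequality holds and show that $f_k^{\max}$ is nonincreasing along the list. If stationarity fails, they obtain a fixed decrease between members of the list that are more than a memory length apart. To apply this argument here, one must also verify their conditions and estimate both types of step. Grapiglia and Sachs [7] give another short route for line searches with $f_k^r-f_k\to0$. For rules of maximum type, however, they draw this hypothesis from a separate result on the convergence of $\{f_k\}$, and they require $f_k^r\le f_k^{\max}$ at every iteration. Formulae (1.3)–(1.5) do not ensure this.

Our proof needs no monotone auxiliary sequence, no extracted subsequence and no counting of blocks of iterations. Under the same assumptions as [5], it establishes

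$$f_{k+1}\le f_k^r-c\|g_k\|^2\quad(c>0),\qquad\qquad \limsup_{k\to\infty}f_k^r\le\limsup_{k\to\infty}f_k,$$

and the theorem is then one line. The first inequality consists of standard estimates. Two ingredients of the second come from earlier work: inequality (3.1) below is a condition of [6], and the use of the counter $l_k$ refines an observation in [5, Lemma 3.4]. That lemma also compares the two upper limits, but only when (1.3) is used finitely often. Our contribution is to prove the comparison directly for every run, which makes the remaining constructions unnecessary.

Section 2 recalls the algorithm. Section 3 proves global convergence, and Section 4 the local rate. Section 5 shows by an example that $\omega\ge1$ is necessary.

## 2 Algorithm

Fix constants $\zeta,\delta,c_0\in(0,1)$, $0<c_2<c_3<1<c_1$, $0<a_1<a_2$ and $1/2<\theta<\sigma<1$. The trial step $s_k$ has $\|s_k\|\le\Delta_k$ and satisfies

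$$\|B_ks_k+g_k\|\le\zeta\|g_k\|, \tag{2.1}$$

$$P_k:=m_k(0)-m_k(s_k)\ge\delta\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{2.2}$$

It is judged by the ratio

$$r_k=\frac{f_k^r-f(x_k+s_k)}{P_k}. \tag{2.3}$$

When it is rejected, a direction $d_k$ and a stepsize $\alpha_k>0$ are chosen so that

$$g_k^Td_k\le-a_1\|g_k\|^2,\qquad \|d_k\|\le a_2\|g_k\|, \tag{2.4}$$

$$f(x_k+\alpha_kd_k)\le f_k^r+\theta\alpha_kg_k^Td_k, \tag{2.5}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.6}$$

**Algorithm 2.1** (Mo, Yan and Liu [5]).

**Step 0** Choose $x_0$, $B_0$ and $\Delta_0>0$. Put $f_0^r=f_0$ and $l_0=p=k=0$.

**Step 1** Stop if $g_k=0$. If $k=0$, skip Step 2.

**Step 2** If $l_k=\mu$, apply (1.3) and reset $l_k$ and $p$ to $0$. Otherwise add $1$ to $p$ and apply (1.4) or (1.5), as $p$ dictates.

**Step 3** Find a trial step $s_k$ as above.

**Step 4** If $r_k\ge c_0$, take $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}\in[\Delta_k,c_1\Delta_k]$, and skip Step 5.

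**Step 5** Find $d_k$ and $\alpha_k$ as above. Take $x_{k+1}=x_k+\alpha_kd_k$ and $\Delta_{k+1}\in[c_2\|s_k\|,c_3\Delta_k]$.

**Step 6** Put $l_{k+1}=0$ if $k+1$ is a record, and $l_{k+1}=l_k+1$ otherwise.

**Step 7** Choose $B_{k+1}$, add $1$ to $k$, and return to Step 1.

**Remark 2.1** As in [5], the results concern an infinite sequence generated by the algorithm, so $g_k\ne0$ for all $k$. If the denominator in (1.3) vanishes, either line may be used. The introduction of [5] describes $p$ as the number of iterations since the last amendment of the reference value. The proofs hold unchanged if $p$ is reset at every such amendment.

## 3 Global convergence

We keep the hypotheses of [5].

**Assumption 3.1** The set $\Omega=\{x:f(x)\le f_0\}$ is bounded.

**Assumption 3.2** For some $\beta>0$, $\|B_k\|\le\beta$ for all $k$.

**Assumption 3.3** The gradient $g$ is Lipschitz continuous on $R^n$, with constant $t>0$.

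Formula (1.3) always gives $f_k^r\le f_k^{\max}$. Indeed, if its first line is used, then either $f_k^c=f_k^{\min}$, or the quotient exceeds $\gamma_1\ge1$ and so $f_k^c<f_k^{\max}$. Consequently, for all $k\ge1$,

$$f_k^r\le\max\{f_{k-1}^r,f_k^{\max}\}. \tag{3.1}$$

**Lemma 3.1** For all $k$, $f_k\le f_k^r\le f_0$.

**Proof** If $\Delta_k>0$, then (2.2) gives $P_k>0$, so $s_k\ne0$ and $\Delta_{k+1}>0$. Thus every $P_k$ is positive, and both Step 4 and Step 5 give $f_{k+1}<f_k^r$. For $k\ge1$, the value $f_k^r$ is one of $f_{k-1}^r$, $f_k^c$, $f_k^{\max}$, and each of these is at least $f_k$. The upper bound follows by induction, since $f_k^r$ is one of $f_0,\dots,f_k$ and $f_{k+1}<f_k^r$. ∎

**Lemma 3.2** Under Assumptions 3.2 and 3.3, there is a constant $c>0$ such that, for all $k$,

$$f_{k+1}\le f_k^r-c\|g_k\|^2. \tag{3.2}$$

**Proof** By (2.1), $(1-\zeta)\|g_k\|\le\|B_ks_k\|\le\beta\Delta_k$. Hence (2.2) gives

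$$P_k\ge\frac{\delta(1-\zeta)}{\beta}\|g_k\|^2. \tag{3.3}$$

An accepted trial step has $f_k^r-f_{k+1}\ge c_0P_k$, which settles this case.

For a line search step, (2.6) gives

$$(1-\sigma)|g_k^Td_k|\le(g_{k+1}-g_k)^Td_k\le t\alpha_k\|d_k\|^2.$$

With (2.5) and (2.4), this yields

$$f_k^r-f_{k+1}\ge\theta\alpha_k|g_k^Td_k|\ge\frac{\theta(1-\sigma)}{t}\frac{(g_k^Td_k)^2}{\|d_k\|^2}\ge\frac{\theta(1-\sigma)a_1^2}{ta_2^2}\|g_k\|^2. \tag{3.4}$$

Take the smaller of the two constants. ∎

**Lemma 3.3** $\displaystyle\limsup_{k\to\infty}f_k^r\le\limsup_{k\to\infty}f_k$.

**Proof** Let $a>\limsup f_k$, and choose $K\ge1$ with $f_k^{\max}<a$ for all $k\ge K$. It suffices to find one $k\ge K$ with $f_k^r<a$, because (3.1) then keeps all later reference values below $a$.

Suppose there is none, so that $f_k^r>f_k^{\max}$ for all $k\ge K$. From $K$ on, neither (1.3) nor the first line of (1.4) is used. Hence $f_k^r=f_{k-1}^r$, the counter $p$ tends to infinity, and $l_k$ stays below $\mu$. Since $l_k$ grows by one at each index that is not a record, there is a record $k\ge K$ at which $p>\upsilon$. There, as $\omega\ge1$,

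$$f_{k-1}^r=f_k^r>f_k^{\max}\ge f_{k-1}>f_k.$$

So the first line of (1.4) is used, a contradiction. ∎

**Theorem 3.1** Under Assumptions 3.1–3.3, every infinite sequence generated by Algorithm 2.1 satisfies

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof** By Lemma 3.1 the iterates lie in the compact set $\Omega$, so $L=\limsup f_k$ is finite. Taking upper limits in (3.2) and applying Lemma 3.3, we get

$$L\le L-c\liminf_{k\to\infty}\|g_k\|^2.\qquad∎$$

The proof is complete at this point. The next remark is an extension and is not used elsewhere.

**Remark 3.1** Condition (2.1) cannot be met when $\Delta_k$ is too small, so it is useful to know that Theorem 3.1 remains true without it. Lemmas 3.1 and 3.3 and Formula (3.4) do not use (2.1), and (3.3) can be replaced by the usual lower bound on the radius (compare [1]). Read $\|g_k\|/\|B_k\|$ as $+\infty$ if $B_k=0$, and suppose $\|g_k\|\ge\varepsilon>0$ for all $k$. At a rejected trial step, (2.2), $f_k^r\ge f_k$ and Assumptions 3.2 and 3.3 give

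$$(1-c_0)\delta\varepsilon\min\{\|s_k\|,\varepsilon/\beta\}\le(1-c_0)P_k<f(x_k+s_k)-m_k(s_k)\le\tfrac12(t+\beta)\|s_k\|^2.$$

Thus $\|s_k\|\ge\kappa:=\min\{\varepsilon/\beta,\ 2(1-c_0)\delta\varepsilon/(t+\beta)\}$ at such steps, and so $\Delta_k\ge\min\{\Delta_0,c_2\kappa\}$ for all $k$. By (2.2) and (3.4), there is an $\eta>0$ with $f_{k+1}\le f_k^r-\eta$ for all $k$. Upper limits give $L\le L-\eta$, which is impossible.

## 4 Local convergence

We return to Algorithm 2.1 as stated, including (2.1). The local result of [5] uses the following hypotheses.

**Assumption 4.1** The function $f$ is twice continuously differentiable, and $\nabla^2f$ is Lipschitz continuous on $\Omega$, with constant $\Lambda$.

**Assumption 4.2** The point $x^*$ is stationary and $\nabla^2f(x^*)$ is positive definite.

**Assumption 4.3** The trial step is $s_k=-B_k^{-1}g_k$ whenever $B_k$ is positive definite and $\|B_k^{-1}g_k\|\le\Delta_k$.

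The proof follows the classical plan, also used in [5], of showing that the method eventually becomes Newton's method. Formula (3.3) removes the case distinctions, and neither Assumption 3.1 nor Theorem 3.1 is needed.

**Theorem 4.1** Let Assumptions 4.1–4.3 hold, let $B_k=\nabla^2f(x_k)$ for all $k$, and let $x_k\to x^*$. Then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.

**Proof** By continuity, $g_k\to0$ and $B_k\to\nabla^2f(x^*)$. Thus $\{B_k\}$ is bounded, which is all that (3.3) requires. For large $k$, the matrices $B_k$ are positive definite with uniformly bounded inverses. By (2.1),

$$\|s_k\|\le(1+\zeta)\|B_k^{-1}\|\,\|g_k\|=O(\|g_k\|).$$

Taylor's theorem therefore gives $f(x_k+s_k)-m_k(s_k)=o(\|g_k\|^2)$. By Lemma 3.1 and (3.3),

$$r_k\ge1-\frac{f(x_k+s_k)-m_k(s_k)}{P_k}=1-o(1).$$

So all late trial steps are accepted, and the positive radii $\Delta_k$ are eventually nondecreasing. Since $B_k^{-1}g_k\to0$, Assumption 4.3 gives $x_{k+1}=x_k-B_k^{-1}g_k$ for large $k$.

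Put $e_k=x_k-x^*$. Both $x_k$ and $x^*$ lie in the closed set $\Omega$, and $f$ is convex near $x^*$. For large $k$ the segment between them therefore lies in $\Omega$, and

$$\|e_{k+1}\|=\Big\|B_k^{-1}\int_0^1\big[\nabla^2f(x_k)-\nabla^2f(x^*+\tau e_k)\big]e_k\,d\tau\Big\|\le\frac{\Lambda}{2}\|B_k^{-1}\|\,\|e_k\|^2.\qquad∎$$

## 5 A numerical example

In [5], $\omega$ is only called an integer, although the proof of Lemma 3.4 there uses $\omega\ge1$. The following exact computation shows that Theorem 3.1 is false for $\omega=0$, so stating this condition loses nothing.

Take $f(x)=x^2/2$ on $R$, with $\delta=1/2$, $c_0=1/4$, $\Delta_k=4$ and

$$x_k=(-1)^k\Big(1+\frac1{k+1}\Big),\qquad s_k=x_{k+1}-x_k,\qquad B_k=\frac{|x_k|}{|x_k|+|x_{k+1}|}.$$

Assumptions 3.1–3.3 hold. We have $|s_k|\le7/2$, $B_ks_k+g_k=0$ and $P_k=\frac12|g_k||s_k|\le7/2$, so (2.1) and (2.2) hold as well.

Every $k\ge1$ is a record, so (1.3) is never used. With $\omega=0$ we have $f_k^{\max}=f_k$, so (1.4) changes nothing. Hence $f_k^r=f_0=2$ throughout, and

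$$r_k\ge\frac{2-9/8}{7/2}=\frac14.$$

Every trial step is accepted, so this is a run of Algorithm 2.1. Yet $|g_k|>1$ for all $k$.
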